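# Chinese Restaurant Game with Private Signals: When Negative Network Externality Defeats Herding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents who decide in sequence and see only earlier actions may herd, and their private information is then lost. We show that negative network externality can prevent this loss, however weak the information is. We study the Chinese restaurant game in which signals stay private, each of $N$ customers sees the current head counts, and utilities depend on the final head counts. Suppose that there are finitely many states with linearly independent signal distributions, that each customer is seated at random with a small fixed probability, and that utilities are Lipschitz and strongly decreasing, with an empty table better than a crowded one. Then, in every equilibrium, the final shares of the tables are within $O(1/N)$, in mean square, of the full-information equilibrium shares. The same holds when customers split tables of positive size equally. For Lipschitz utilities, convergence persists at slower rates if random seating is replaced by blurred head counts, or if there are two tables, random seating becomes rare slowly enough, and customers see only one bit about each table. Linear independence is necessary for a guarantee that covers all such utilities. Some noise is also necessary: without it, we construct a sequential equilibrium whose error does not vanish.

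## I. Introduction

A user choosing a wireless channel, a storage service or a restaurant faces two problems. He does not know which option is best, and any option becomes worse as more people take it. Earlier users help with the first problem, because their choices reflect what they know. Both earlier and later users cause the second.

Wang, Chen and Liu [1], [2] introduced the Chinese restaurant game to study these two effects together. Customers choose in turn among tables of unknown size, and each cares about how many people share his table at the end. With perfect signals, [1] identifies the equilibrium grouping. With imperfect signals, it gives a recursion for best responses, assuming that each customer publishes his signal after choosing.

A customer who competes for space has little reason to publish his signal. Usually a newcomer can only see how crowded the tables are. This is the setting in which social learning is known to fail. Without externality, customers whose signals have bounded likelihood ratios can settle on a wrong choice forever [4]–[6]. The question is therefore whether competition for space can make a crowd use information that nobody discloses.

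The difficulty is that customers look ahead. A choice affects the beliefs of later customers, their choices, and hence the final crowd at one's own table. Equilibria need not be unique, and no explicit description of them is available.

We answer the question without solving for an equilibrium. We assume a strong negative externality and a little noise, either in the seating or in the observed counts. Theorem 4 compares every equilibrium with a statistician who sees all $N$ signals and estimates the full-information shares by averaging a bounded function of each signal. With a small fixed probability of random seating, the mean square error of the equilibrium obeys, up to a constant, the same bias–variance bound as this estimate. No lower bound on signal quality is needed.

In the two-table example of [1], with two unequal positive table sizes, signal quality $p$ and this random seating, every equilibrium approaches the right grouping as soon as $N(2p-1)^2\to\infty$. If that quantity stays bounded, even a planner who sees every signal cannot do so.

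Section II reviews earlier work and Section III gives the model. Section IV proves the main theorem. Section V shows that, for two tables, one bit per table can replace the head counts. Section VI treats the utility used in [1], and Section VII shows what fails without our assumptions. Section VIII concludes.

## II. Related Works

The failure of learning under bounded signals is due to Banerjee [4], Bikhchandani, Hirshleifer and Welch [5], and Smith and Sørensen [6]. The last paper shows that adding agents who act at random does not repair it. A hidden-signal version of the Chinese restaurant game appears in [3], where the aim is to compute beliefs and policies from observed actions.

Eyster, Galeotti, Kartik and Rabin [7] study congestion costs that depend only on predecessors. Their agents need not predict later choices. Arieli [8] studies learning with payoff externalities in games played by successive groups of agents.

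The closest work is that of Monzón [9]. His payoffs depend on the actions of the whole population, and his agents make occasional mistakes. With two states and two actions, he proves that actions are asymptotically optimal ex post when signals are unbounded. For bounded signals, his guarantee is approximate and improves as signals become stronger. He allows general externalities and finite samples of past actions, which we do not. For strong negative externality and observed counts, we obtain exact aggregation from arbitrarily weak signals, with any number of tables and with a rate.

In financial markets, adjusting prices can prevent cascades [10] and aggregate the information of strategic traders [11]. Our customers face no posted price. The utility of [1] is that of parimutuel betting, where Koessler, Noussair and Ziegelmeyer [12] show that the separating equilibrium disappears in long sequential games. Ottaviani and Sørensen [13] show that simultaneous informed betting can leave the final odds biased.

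Three ingredients below have known origins. Noise makes most individuals negligible, as in [14], [15]. Our condition on signals is a spanning condition of the kind used by Crémer and McLean [16]. Summing incentive constraints to bound all equilibria is familiar from the price of anarchy [17]. The new step is a family of deviations that depend on the current grouping and whose sum telescopes.

## III. System Model

There are $K\ge2$ tables and $N$ customers. A state $\theta\in\Theta$ is drawn from a prior $g_0$, which has full support when $\Theta$ is finite. Given $\theta$, the private signals $s_1,\dots,s_N\in S$ are independent with distribution $f(\cdot|\theta)$.

Customers move in the order $1,\dots,N$ and know their positions. Customer $i$ requests a table $b_i$ and is seated at table $a_i$. Let $\mathbf n_i=(n_{i,1},\dots,n_{i,K})$ be the grouping before he arrives, and let $x=\mathbf n_{N+1}/N$ be the vector of final shares. A customer seated at table $j$ receives $u_j(\theta,x)$.

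We write $e_j$ for the unit vectors, $\mathbf 1$ for the all-ones vector and $\|\cdot\|$ for the Euclidean norm. For a random vector, $\|X\|_2=(E\|X\|^2)^{1/2}$.

### A. Negative Network Externality

We assume that there are constants $L\ge1$ and $0<c\le 1/(8K)$ such that the following hold for every state and all share vectors.

**(A1)** $0\le u_j\le L$ and $\|u(\theta,x)-u(\theta,x')\|\le L\|x-x'\|$.

**(A2)** There is a share vector $x^*(\theta)$ at which all tables give the same utility $V(\theta)$, and
$$\langle u(\theta,x),\,x-x^*(\theta)\rangle\le -c\|x-x^*(\theta)\|^2 .$$

**(A3)** If $x_j\le 2c$ and $x_k\ge \frac1{K-1}-4c$, then $u_j(\theta,x)\ge u_k(\theta,x)+c$.

The vector $x^*(\theta)$ is the large-population form of the perfect-signal equilibrium grouping of [1]. Assumption (A2) says that the externality is negative. Assumption (A3) says that a nearly empty table beats a crowded one. Throughout, $C$ denotes a constant that depends only on $K,c,L$ and may change from line to line.

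For example, let $\Theta$ be finite, and let $u_j\ge0$ be a continuously differentiable function of $\theta$ and $x_j$ alone, with negative derivative in $x_j$. The assumptions then hold whenever $u_j(\theta,0)>u_k(\theta,\frac1{K-1})$ for all $j\ne k$. With two tables, this only asks that an empty table beat one that holds everybody.

### B. Observation and Noise

We consider two regimes, each with a noise index $\delta$.

**Regime (S): slips.** Customer $i$ sees $\mathbf n_i$. Independently of everything else, with probability $\eta\in(0,c]$ he is seated at a uniformly random table. Otherwise $a_i=b_i$. He may also see any further data about the state, the earlier signals and the earlier seats, such as the whole history of seats. Requests and slips are not observed. We put $\delta^2=1/(\eta N)$.

**Regime (B): blur.** There are no slips, so $\eta=0$ and $a_i=b_i$. Apart from his signal, customer $i$ sees only $\mathbf n_i/N+\rho Z_i$. Here the $Z_i$ are independent standard Gaussian vectors and $N^{-1/2}\le\rho\le1$. We put $\delta^2=\rho^2+1/(N\rho^2)$.

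In both regimes $\delta\ge N^{-1/2}$.

### C. Equilibrium and Aggregation

A strategy maps a customer's observation and signal to a distribution over requests.

**Definition 1.** A strategy profile is an *$\varepsilon$-equilibrium* if no customer can raise his expected utility by more than $\varepsilon$ by changing his strategy. It is an *equilibrium* if $\varepsilon=0$. Its *grouping error* is
$$D=E\|x-x^*(\theta)\|^2 .$$

Equilibria exist in both regimes when $\Theta$ and $S$ are finite and only the grouping, exact or blurred, is observed. Indeed, a strategy then matters only through the finite array $\Pr(b_i=k\mid \mathbf n_i,s_i)$. The attainable arrays form a compact convex set and utilities are multilinear in them, so Kakutani's theorem applies.

**Definition 2.** A *score* of size $\sigma\ge1$ is a measurable map $\psi:S\to\mathbb R^K$ with $\sum_k\psi_k=1$ and $\|\psi\|\le\sigma$. Its coordinates may be negative. Its *bias* is
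$$B=\big\|E[\psi(s_1)\mid\theta]-x^*(\theta)\big\|_2 .$$

A statistician who estimates $x^*(\theta)$ by $\frac1N\sum_i\psi(s_i)$ has mean square error at most $\sigma^2/N+B^2$. The score is used only in the analysis.

**Definition 3.** The signals are *complete* if $E[h(\theta)\mid s_1]=0$ implies $h=0$ for $h\in L^2(g_0)$.

For finite $\Theta$, completeness means that the distributions $f(\cdot|\theta)$ are linearly independent. For two states, it means only that they differ.

## IV. Sequential Game with Private Signals: How Crowding Aggregates Information

The idea is as follows. By (A3), every table should eventually receive a positive share of the crowd. The customers who take its first seats know that they are doing so, and each weakly prefers his own table to the others. But these seats are filled at every table in every outcome, so the preferences cancel when added up. Hence the early customers must be indifferent, whatever their signals. With complete signals, this requires the tables to be equally good on average in each state. Assumption (A2) then forces $x=x^*(\theta)$.

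To make this precise, fix a strategy profile and define the excess utility vector
$$w=u(\theta,x)-V(\theta)\mathbf 1 .$$
By (A1) and (A2),
$$\|w\|_2\le L\sqrt D. \tag{1}$$

### A. Influence of One Customer

Let $\mathcal F_i$ be generated by $\theta$, the signals, observations and requests of customers $1,\dots,i$, and the seats of customers $1,\dots,i-1$. Put $M_i=E[w\mid\mathcal F_i]$.

Let $P_{i,k}$ be the expectation of $w_k$, given $\mathcal F_i$, when customer $i$ is placed at table $k$ and later customers follow their strategies. The difference between the vectors $P_i$ and $M_i$ measures his influence on the outcome.

**Lemma 1.** *In either regime, every strategy profile satisfies*
$$\frac1N\sum_{i=1}^N E\|P_i-M_i\|^2\le C\,(\delta^2D+N^{-2}).$$

*Proof.* Consider regime (S). Later play depends on the seat of customer $i$, but not on how he came to have it. Hence $P_{i,k}=E[w_k\mid\mathcal F_i,a_i=k]$. Let $M_i^+=E[w\mid\mathcal F_i,a_i]$. Each seat has conditional probability at least $\eta/K$, so
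$$E\|M_i^+-M_i\|^2\ge\frac\eta K\,E\|P_i-M_i\|^2 .$$
The sequence $M_1,M_1^+,M_2,M_2^+,\dots$ is a martingale. Its increments are orthogonal, so the left sides sum to at most $E\|w\|^2\le L^2D$. This proves the claim.

Now consider regime (B). Condition on $\mathcal F_i$ and let $j=b_i$. Let $Q_k$ be the law of the later signals, observations and seats when customer $i$ sits at table $k$. Given the intervening seats, moving him from $j$ to $k$ shifts the mean of each later observation by $v=(e_k-e_j)/N$. All other transition probabilities are unchanged. Therefore
$$\frac{dQ_k}{dQ_j}=\prod_{t>i}\exp\Big(\frac{\langle v,Z_t\rangle}{\rho}-\frac{\|v\|^2}{2\rho^2}\Big),$$
where the $Z_t$ are independent standard Gaussians under $Q_j$. Since $N\rho^2\ge1$,
$$E_{Q_j}\Big(\frac{dQ_k}{dQ_j}-1\Big)^2\le e^{2/(N\rho^2)}-1\le\frac7{N\rho^2}.$$
With the later seats held fixed, the move changes $w_k$ by at most $\sqrt2L/N$. The Cauchy–Schwarz inequality now gives
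$$|P_{i,k}-M_{i,k}|\le\Big(\frac{7}{N\rho^2}E[w_k^2\mid\mathcal F_i]\Big)^{1/2}+\frac{\sqrt2L}N .$$
Squaring, summing over $k$ and using (1) completes the proof. ∎

The lemma lets us add up the incentive constraints of all customers as though they took the final grouping as given.

**Lemma 2.** *Let $r_{i,k}\in[0,\bar r]$ be functions of the observation, signal and request of customer $i$, and let*
$$\Gamma=\frac1N\sum_{i=1}^N\sum_{k=1}^K r_{i,k}\,(e_{b_i}-e_k).$$
*In every $\varepsilon$-equilibrium,*
$$E\langle w,\Gamma\rangle\ge-C\bar r\,\big(\delta\sqrt D+N^{-1}+\varepsilon\big).$$

*Proof.* Customer $i$ can draw $b_i$ as prescribed and then switch his request to $k$ with probability $r_{i,k}/(K\bar r)$. Given $\mathcal F_i$, a request for $k$ yields
$$V(\theta)+(1-\eta)P_{i,k}+\frac\eta K\sum_lP_{i,l}.$$
The deviation gains at most $\varepsilon$, and $\eta\le1/2$. Hence
$$E\sum_k r_{i,k}(P_{i,b_i}-P_{i,k})\ge-2K\bar r\varepsilon .$$
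Replacing $P_i$ by $M_i$ changes the left side by at most $2K\bar r\,E\|P_i-M_i\|$. Since $b_i$ and $r_{i,k}$ are $\mathcal F_i$-measurable, we may then replace $M_i$ by $w$. Average over $i$, and apply the Cauchy–Schwarz inequality and Lemma 1. ∎

### B. A Potential for the First Seats

We next construct switching rates whose sum depends only on the final grouping. With $z_+=\max(z,0)$, let
$$\beta(z)=(c-z)_+^2,\qquad \alpha(z)=1+\frac{KL}{c^3}\Big(z-\frac1{K-1}+4c\Big)_+^2 .$$
Thus $\beta$ detects nearly empty tables and $\alpha$ emphasizes crowded ones. Define $G:\mathbb R^K\to\mathbb R^K$ by
$$G_k(y)=\alpha(y_k)\sum_j\beta(y_j)-\beta(y_k)\sum_j\alpha(y_j).$$
For $j\ne k$, put
$$q_{jk}(y)=-\alpha(y_k)\beta'(y_j)+\alpha'(y_j)\beta(y_k).$$

**Lemma 3.** *We have $G(0)=0$ and $\sum_kG_k=0$. Moreover:*

1. *$\partial_jG=\sum_{k\ne j}q_{jk}(e_j-e_k)$. On $[-1,1]^K$, each $q_{jk}$ is nonnegative, at most $C$, and $C$-Lipschitz.*
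2. *$q_{jk}(y)\ge c$ whenever $y_j\le c/2$.*
3. *$\langle u(\theta,x),G(x-\frac\eta K\mathbf 1)\rangle\le0$ for every state, every share vector $x$ and every $\eta\in[0,c]$.*

*Proof.* The two identities follow from the definition. For $k\ne j$ we have $\partial_jG_k=-q_{jk}$, and the remaining coordinate is determined by $\sum_kG_k=0$. The functions $\alpha,\beta$ have Lipschitz derivatives, with $\alpha\ge1$, $\alpha'\ge0$, $\beta\ge0$ and $\beta'\le0$. This gives part 1. Part 2 holds because $-\beta'(z)\ge c$ for $z\le c/2$.

For part 3, put $y=x-\frac\eta K\mathbf 1$. Then
$$\langle u,G(y)\rangle=\sum_j\beta(y_j)\sum_k\alpha(y_k)(u_k-u_j).$$
Suppose that $\beta(y_j)>0$, so that $x_j<2c$. Some other table $l$ has $x_l\ge(1-2c)/(K-1)$. Hence $y_l\ge\frac1{K-1}-3c$ and $\alpha(y_l)-1\ge KL/c$.

Every table $k$ with $\alpha(y_k)>1$ has $x_k>\frac1{K-1}-4c$, so $u_k-u_j\le-c$ by (A3). The inner sum is therefore
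$$\sum_k(u_k-u_j)+\sum_k(\alpha(y_k)-1)(u_k-u_j)\le KL-KL=0 .\qquad∎$$

### C. Equilibrium Grouping

**Theorem 4.** *Assume (A1)–(A3), and either regime (S) or regime (B). For every score of size $\sigma$ and bias $B$, every $\varepsilon$-equilibrium satisfies*
$$D\le C\,\big(\sigma^2\delta^2+B^2+\sigma\varepsilon\big),$$
*where $C$ depends only on $K,c,L$.*

*Proof.* First remove the expected number of slips from the grouping, by setting
$$y_i=\frac{\mathbf n_i}N-\frac{\eta(i-1)}{KN}\mathbf 1,\qquad i=1,\dots,N+1 .$$
Then $y_1=0$, $y_{N+1}=x-\frac\eta K\mathbf 1$, and all $y_i$ lie in $[-1,1]^K$.

In regime (S), let $\hat y_i=y_i$. In regime (B), let $\hat y_i$ be the observation of customer $i$ with each coordinate clipped to $[0,(i-1)/N]$, so that $\|\hat y_i-y_i\|\le\rho\|Z_i\|$. In both cases customer $i$ knows $\hat y_i$.

Put $m=\lceil cN/2\rceil$, $\Lambda=4\sigma/c^2$ and $\varphi=\psi-\mathbf 1/K$. Then $\sum_k\varphi_k=0$ and $\|\varphi\|\le\sigma$. Set $r_{i,b_i}=0$, and for $k\ne b_i$ set
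$$r_{i,k}=\frac{1-\eta}K+(1-\eta)\Lambda\,q_{b_ik}(\hat y_i)+\frac Nm\,1_{\{i\le m\}}\,\varphi_k(s_i). \tag{2}$$

Only the last term can be negative, and its absolute value is at most $2\sigma/c$. For $i\le m$, all coordinates of $\hat y_i$ are at most $c/2$. By Lemma 3, the middle term is then at least $\Lambda c/2=2\sigma/c$. Hence $0\le r_{i,k}\le C\sigma$, and Lemma 2 gives
$$E\langle w,\Gamma\rangle\ge-C\sigma\big(\delta\sqrt D+N^{-1}+\varepsilon\big). \tag{3}$$

We now compute $\Gamma$. The three terms in (2) give $\Gamma=\Gamma_1+\Lambda\Gamma_2-\Gamma_3$, where
$$\Gamma_1=\frac{1-\eta}N\sum_i\Big(e_{b_i}-\frac{\mathbf 1}K\Big),\qquad 
\Gamma_2=\frac{1-\eta}N\sum_i\partial_{b_i}G(\hat y_i),\qquad 
\Gamma_3=\frac1m\sum_{i\le m}\varphi(s_i).$$
Let $\xi_i=e_{a_i}-(1-\eta)e_{b_i}-\frac\eta K\mathbf 1$. These are martingale differences, with $E[\xi_i\mid\mathcal F_i]=0$ and $\|\xi_i\|\le2$. Since $\Gamma_1=x-\mathbf 1/K-\frac1N\sum_i\xi_i$,
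$$\|\Gamma_1-(x-\mathbf 1/K)\|_2\le2/\sqrt N. \tag{4}$$

Next, $y_{i+1}-y_i=((1-\eta)e_{b_i}+\xi_i)/N$. The Jacobian $J$ of $G$ is bounded and Lipschitz on $[-1,1]^K$. Expanding each increment of $G$ and summing gives
$$G(y_{N+1})=\frac{1-\eta}N\sum_i\partial_{b_i}G(y_i)+\frac1N\sum_iJ(y_i)\xi_i+\mathcal R,\qquad\|\mathcal R\|\le \frac CN .$$
The second term is an average of bounded martingale differences, so its $\|\cdot\|_2$ norm is at most $C/\sqrt N$. Replacing $y_i$ by $\hat y_i$ in the first term costs nothing in regime (S) and at most $C\rho$ in regime (B). Thus
$$\|\Gamma_2-G(y_{N+1})\|_2\le C\delta. \tag{5}$$

Finally, the signals are independent given $\theta$, so
$$\|\Gamma_3-(x^*(\theta)-\mathbf 1/K)\|_2\le B+\sigma/\sqrt m. \tag{6}$$

Combining (4)–(6), we obtain
$$\Gamma=x-x^*(\theta)+\Lambda G(y_{N+1})+\mathcal E,\qquad\|\mathcal E\|_2\le B+C\sigma\delta .$$
The vectors $x-x^*(\theta)$ and $G(y_{N+1})$ have coordinate sum zero. Their inner products with $w$ therefore equal their inner products with $u(\theta,x)$. By (A2), part 3 of Lemma 3, and (1),
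$$E\langle w,\Gamma\rangle\le-cD+L\sqrt D\,(B+C\sigma\delta). \tag{7}$$
Together, (3) and (7) give
$$cD\le C\sqrt D\,(B+\sigma\delta)+C\sigma(N^{-1}+\varepsilon).$$
The first term on the right is at most $cD/2+C(B+\sigma\delta)^2$. Also $\sigma/N\le\sigma^2\delta^2$. The theorem follows. ∎

**Corollary 5.** *Assume (A1)–(A3) and complete signals. If $\delta\to0$, then $D\to0$ uniformly over equilibria. If $\Theta$ is finite, then $D=O(\delta^2)$. In that case $D=O(1/N)$ in regime (S) with fixed $\eta$, and $D=O(N^{-1/2})$ in regime (B) with $\rho=N^{-1/4}$.*

*Proof.* The functions $\theta\mapsto E[\phi(s_1)\mid\theta]$, with $\phi$ bounded, form a subspace of $L^2(g_0)$. Completeness says that its orthogonal complement is zero. So it is dense, and it is the whole space when $\Theta$ is finite.

Use it to approximate the first $K-1$ coordinates of $x^*$, and choose the last coordinate of $\psi$ so that the sum is one. This gives scores with arbitrarily small bias, and with zero bias when $\Theta$ is finite. Now apply Theorem 4. ∎

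Under slips, $\delta\to0$ means only that the expected number $\eta N$ of slips diverges. Their proportion may tend to zero. Slips carry no information about the state. Their role is to limit the influence that one customer has on his successors.

## V. Two Tables with Coarse Observation: How Little Must Be Seen

One might expect that aggregation requires late customers to infer the state from precise counts. With two tables it does not. Suppose that each table has a lamp, which stays on while the table has fewer than $m=\lceil cN\rceil$ customers.

**Theorem 6.** *Let $K=2$ and assume (A1)–(A3). Modify regime (S) so that each customer sees only his signal and the two lamps. For every score of size $\sigma$ and bias $B$, every $\varepsilon$-equilibrium satisfies*
$$D\le C\Big(\sigma^2\Big(\eta^2+\frac1{\eta N}\Big)+B^2+\sigma\varepsilon\Big).$$

*Proof.* If $N<1/c$, the bound follows from $D\le2$. Otherwise $c\le m/N\le2c$. The proofs of Lemmas 1 and 2 under slips do not use that the grouping is visible, so both lemmas still apply.

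Let $\Lambda=\sigma/c$, and replace (2) by
$$r_{i,k}=\frac{1-\eta}2+\Lambda\,1_{\{n_{i,b_i}<m\}}+\frac Nm\,1_{\{i\le m\}}\,\varphi_k(s_i),\qquad k\ne b_i .$$
Customer $i$ knows these numbers. Both lamps are on for $i\le m$, so $0\le r_{i,k}\le C\sigma$ and (3) holds.

Again $\Gamma=\Gamma_1+\Lambda\Gamma_2-\Gamma_3$, and (4) and (6) hold. Now
$$\Gamma_2=\frac1N\sum_i1_{\{n_{i,b_i}<m\}}(e_{b_i}-e_{3-b_i}).$$
If every request in this sum were replaced by the corresponding seat, it would equal
$$H=\big(\min(x_1,m/N)-\min(x_2,m/N)\big)(e_1-e_2).$$
Only slips contribute to the difference, so $\|\Gamma_2-H\|_2\le C(\eta+N^{-1/2})$.

If $H\ne0$, one table has share less than $2c$ and the other has share greater than $1-2c$. By (A3), $\langle w,H\rangle\le0$. Hence (7) holds with $\delta+\eta$ in place of $\delta$, and the proof ends as in Theorem 4. ∎

For finite $\Theta$, complete signals and $\eta=N^{-1/3}$, every equilibrium has $D=O(N^{-2/3})$. This holds however many states there are and however weak the signals are. The conclusion concerns the grouping: the crowd reaches the right shares even though no customer sees more than two bits about the others.

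## VI. Equal Sharing of Tables: Decision Order vs. Signal Quality

The simulations in [1] use the utility $R_j(\theta)/n_j$, where $R_j(\theta)$ is the size of table $j$ and $n_j$ is its final head count. We multiply it by $N$, so that a customer at table $j$ receives $R_j(\theta)/x_j$. Then
$$V(\theta)=\sum_jR_j(\theta),\qquad x_j^*(\theta)=R_j(\theta)/V(\theta).$$
This utility is unbounded, so it needs a separate argument.

**Theorem 7.** *Suppose that $0<R_-\le R_j(\theta)\le R_+$. There is $\eta_0>0$, depending only on $K$ and $R_\pm$, with the following property. In regime (S) with $0<\eta\le\eta_0$, for every score of size $\sigma$ and bias $B$, every equilibrium satisfies*
$$D\le C'\Big(\frac{\sigma^2}N+B^2\Big),\qquad 
\max_i E\Big|\frac{R_{a_i}(\theta)}{x_{a_i}}-V(\theta)\Big|\le C'\Big(\frac\sigma{\sqrt N}+B\Big).$$
*The constant $C'$ depends only on $K$, $R_\pm$ and $\eta$.*

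*Proof.* Choose $c\le1/(8K)$ so small that
$$2c\le \frac{R_-}{KR_+},\qquad c\le \frac{KR_-}2,\qquad \frac{R_-}{2c}\ge2KR_++c .$$
Let $\eta_0=c$ and $\tau=\eta/(2K)$. Consider the truncated utilities $u_j=R_j/z_j$, where $z_j=\max(x_j,\tau)$.

They satisfy (A1), with $L$ depending on $\tau$. Since $\tau\le x_j^*/2$ and $z_j\le1$,
$$(u_j-V)(x_j-x_j^*)=-\frac V{z_j}(z_j-x_j^*)(x_j-x_j^*)\le-\frac V2(x_j-x_j^*)^2 .$$
Summing over $j$ gives (A2). In the situation of (A3), we have $z_j\le2c$ and $z_k\ge1/(2K)$, so (A3) holds too.

Under any strategy profile, slips alone place a binomial$(N,\eta/K)$ number of customers at each table. By Chernoff's bound,
$$\Pr(\min_jx_j<\tau)\le Ke^{-\eta N/(8K)}.$$
Truncation changes a customer's utility only on this event, and then by at most $NR_+$. An equilibrium of the original game is therefore an $\varepsilon$-equilibrium of the truncated game, with
$$\varepsilon=2KNR_+e^{-\eta N/(8K)}\le C'/N .$$
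Theorem 4 gives the first bound. The expectation in the second bound is at most $E\|w\|+\varepsilon/2$, so that bound follows from (1). ∎

The second bound addresses the trade-off in [1] between choosing early and learning from others. Given an unbiased score, the trade-off disappears in a large restaurant. Every customer, including the first, obtains the full-information utility up to $O(N^{-1/2})$.

Now take the two-table example of [1]. The two states are equally likely, the table sizes are $(1,r)$ in state 1 and $(r,1)$ in state 2, and each signal equals the state with probability $p>1/2$.

**Corollary 8.** *Fix $0<r<1$ and a sufficiently small $\eta>0$. Suppose that customers see only their signals and the grouping. Every equilibrium satisfies*
$$\frac14\Big(\frac{1-r}{1+r}\Big)^2\big(1-(2p-1)^2\big)^N\;\le\; D\;\le\;\frac{C'}{N(2p-1)^2},$$
*with $C'$ independent of $p$ and $N$. Hence, if $p$ varies with $N$, then $D\to0$ exactly when $N(2p-1)^2\to\infty$.*

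*Proof.* Let $\kappa=\frac{1-r}{2(1+r)(2p-1)}$. The score with $\psi(1)=(\frac12+\kappa,\frac12-\kappa)$ and $\psi(2)=(\frac12-\kappa,\frac12+\kappa)$ is unbiased and has size $1/(2p-1)$. Theorem 7 gives the upper bound.

The lower bound holds for any randomized function $x$ of the $N$ signals. Let $\pi_1,\pi_2$ be the laws of the signal vector in the two states. For every $x$,
$$\|x-x^*(1)\|^2+\|x-x^*(2)\|^2\ge\Big(\frac{1-r}{1+r}\Big)^2 .$$
Thus $D\ge\frac12\big(\frac{1-r}{1+r}\big)^2\sum\min(\pi_1,\pi_2)$. By the Cauchy–Schwarz inequality,
$$\sum\min(\pi_1,\pi_2)\ge\tfrac12\Big(\sum\sqrt{\pi_1\pi_2}\Big)^2=\tfrac12\big(4p(1-p)\big)^N .\qquad∎$$

The order $1/N$ in Theorem 7 also cannot be improved in general. Let $\theta\in[\frac14,\frac34]$ have a smooth prior that vanishes at the endpoints and has finite Fisher information $I_0$. Let the sizes be $(\theta,1-\theta)$ and the signals be Bernoulli$(\theta)$. The score $(s,1-s)$ is unbiased, so $D=O(1/N)$. By the van Trees inequality [18], every estimator of $\theta$ from $N$ signals has mean square error at least $1/(16N/3+I_0)$.

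## VII. Limits of Aggregation: When Herding Survives

### A. Weak Externality and Incomplete Signals

Some form of (A3) is needed. Take two tables with decreasing utilities $u_j(\theta,x_j)$, finitely many states, and bounded likelihood ratios. Suppose that $u_1(\theta_0,1)>u_2(\theta_0,0)$ in some state $\theta_0$, and that the prior is close enough to $\theta_0$.

If everyone requests table 1, the grouping is uninformative, and table 1 is better after every signal. This herd is an equilibrium in both regimes when only the grouping is observed. So for two tables, the condition in the example of Section III-A is sharp apart from ties.

Completeness is also needed, if the guarantee is to cover all restaurants.

**Theorem 9.** *Let $\Theta$ and $S$ be finite, and let customers see only their signals and the grouping, exact or blurred. Fix either regime, with noise parameters such that $\delta\to0$. Then the following are equivalent:*

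1. *The distributions $f(\cdot|\theta)$ are linearly independent.*
2. *For all utilities satisfying (A1)–(A3), with $c\ge\eta$, the grouping error tends to zero along every sequence of equilibria.*

*Proof.* Corollary 5 shows that 1 implies 2. If 1 fails, there is $h\ne0$ with $|h|\le1/4$ and $E[h(\theta)\mid s_1]=0$. Take two tables with
$$u_1=2+h(\theta)-x_1,\qquad u_2=2-h(\theta)-x_2 .$$
These satisfy the assumptions with $c=1/16$, and $x_1^*=\frac12+h(\theta)$.

Take an equilibrium of the game with $h=0$ and no signals, and use it in the present game. Since the others ignore their signals, under any strategy of customer $i$ his seat is independent of $\theta$ given $s_i$. The term $\pm h(\theta)$ then contributes zero to his expected utility. His signal serves only as a randomizing device, so the profile remains an equilibrium.

In this equilibrium $x$ is independent of $\theta$. Hence $D\ge2E[h(\theta)^2]>0$ for every $N$. ∎

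### B. Exact Observation without Noise

One might hope that the noise could be replaced by sequential rationality in the sense of Kreps and Wilson [19]. It cannot. Without noise, a single customer can attract the whole crowd, and the fear of doing so can keep him in a herd.

**Theorem 10.** *There is a two-table game with utility $R_j(\theta)/x_j$, positive sizes, three states and complete signals, with the following property. If customers see their signals and the exact grouping, and there are no slips, then for every $N$ divisible by 10 some sequential equilibrium has $D\ge10^{-3}$.*

*Proof.* Use the following data. The three signal distributions are linearly independent.

| State | Prior | $(R_1,R_2)$ | $f(1\mid\theta)$ | $f(2\mid\theta)$ | $f(*\mid\theta)$ |
|---|---|---|---|---|---|
| I | 0.90 | (1, 4) | 2/3 | 1/3 | 0 |
| II | 0.05 | (3, 2) | 1/3 | 2/3 | 0 |
| III | 0.05 | (4, 1) | 1/3 | 1/3 | 1/3 |

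Write $(n_1,n_2)$ for the current grouping, and distinguish three phases.

- **Herd phase:** $n_1=0$ and $n_2<N/2$. A customer chooses table 1 exactly when his signal is $*$.
- **Rush phase:** $n_1\ge1$ and $n_2<N/2$. A customer chooses table 1 exactly when $n_1<4N/5$.
- **Final phase:** $n_2\ge N/2$. This phase is never left, and play in it is constructed next.

For small $t>0$, perturb the first two phases. A customer takes the unprescribed action with probability $t$ after signal $*$, and with probability $t^{N+1}$ after any other signal. Holding this behavior fixed, choose an equilibrium of the finite game of final-phase decisions in which each action must have probability at least $t$.

Let $t\to0$ along a subsequence on which strategies and beliefs converge. The limiting beliefs are consistent, and play in the final phase is sequentially rational.

In states I and II, the rush phase has probability $O(t^{N+1})$. In state III, each grouping in that phase has probability at least a constant times $t^N$, because all predecessors may have signal $*$. So every customer in the rush phase is certain of state III.

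We use two facts about the prescribed play.

- From the rush phase with $n_1\le4N/5$, the final count at table 1 is $\min(4N/5,\,N-n_2)$.
- From any grouping with $n_1\le4N/5$, the final count at table 2 is at least $N/5$. Indeed, either the final phase is reached, or table 1 stops growing at $4N/5$.

Consider a customer in the first two phases who is certain of state III. If $n_1<4N/5$, these facts show that table 1 gives him at least 5 and table 2 gives at most 5. If $n_1\ge4N/5$, table 2 gives at least 5 and table 1 gives less than 5. His prescribed choice is optimal in both cases.

It remains to consider customer $i$ in the herd phase with signal $s\in\{1,2\}$. Table 2 gives him at least $R_2$. Choosing table 1 starts a rush that brings more than $N/2$ customers there, so it gives at most $2R_1$.

The values of $R_2-2R_1$ in the three states are $2$, $-4$ and $-7$. His posterior is proportional to $g_0(\theta)f(s|\theta)$, with an extra factor $(2/3)^{i-1}$ in state III. The unnormalized posterior mean of $R_2-2R_1$ is therefore at least
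$$0.9\cdot\tfrac13\cdot2-0.05\cdot\tfrac23\cdot4-0.05\cdot\tfrac13\cdot7=0.35>0 .$$
So table 2 is optimal, and we have a sequential equilibrium.

In state II, the first $N/2$ customers all choose table 2, although $x_2^*=2/5$. Hence $D\ge0.05\cdot2\cdot(1/10)^2=10^{-3}$. ∎

By Theorem 7, adding any sufficiently small fixed slip probability to this same game gives $D=O(1/N)$ in every equilibrium.

## VIII. Conclusion

Customers in the Chinese restaurant game need not disclose their signals. With a strong negative externality, complete signals and a little noise, every equilibrium of a large game approaches the grouping that would arise if the state were known. This holds for arbitrarily weak signals. With an unbiased score and a small fixed slip probability, the error has order at most $1/N$, which is the best possible order in general. Aggregation can fail if any one of the three conditions is dropped.

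Two questions remain open. For three or more tables, (A3) is sufficient, but we do not know the weakest condition on the externality. We also do not know whether the noise can be removed when there are only two states.
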